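\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cvlaw}{\stackrel{\mathrm{law}}{\longrightarrow}}
\newcommand{\cont}[1]{\stackrel{#1}{\frown}}

\title{Poisson convergence on the free Poisson algebra\\
by a three-term recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bourguin proved that the free Poisson multiple integrals of a tamed sequence of
mirror-symmetric kernels, of fixed order $q\geq1$ and squared norm $\lambda>0$,
converge to the centered free Poisson law of rate $\lambda$ if and only if their
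fourth moment minus twice their third moment tends to $2\lambda^2-\lambda$.
We give a short proof, the same for every $q$, which uses only the product
formula and the isometry property. The integrals of the tensor powers of a
kernel obey the free Charlier recurrence up to an error whose norm is determined
by this combination of moments, and one induction concludes. For
mirror-symmetric bounded kernels with bounded support, the same recurrence gives
a bound on characteristic functions with a constant independent of $q$. For such
kernels, the moment condition therefore implies weak convergence even if the
sequence is not tamed.
\end{abstract}

\section{Introduction and background}

\subsection{Overview}

The fourth moment theorem of Nualart and Peccati \cite{NuPe} says that a
sequence of unit variance in a fixed Wiener chaos is asymptotically Gaussian
exactly when its fourth moments tend to $3$. Its free counterparts, with a
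semicircular limit, are due to Kemp, Nourdin, Peccati and Speicher \cite{KNPS}
for the Wigner chaos, and to Bourguin and Peccati \cite{BP} for tamed sequences
in the free Poisson chaos.

When the limit is a free Poisson law, the third moment enters as well. Let
$(\mathscr A,\varphi)$ be a tracial $W^*$-probability space, and let
$Z(\lambda)$ have the centered free Poisson law of rate $\lambda>0$. We write
$I_q^S$ for the multiple Wigner integral of order $q$, and $I_q$ for the
multiple integral with respect to a centered free Poisson measure $\hat N$ on
$\R_+$. Convergence in law means convergence of all moments. The first result of
this kind concerned the Wigner chaos.

\begin{theorem}[Nourdin and Peccati \cite{NP}]\label{thm:NP}
Let $q\geq2$ be even, and let $f_n\in L^2(\R_+^q)$ be mirror symmetric with
$\|f_n\|^2=\lambda>0$. Then $I_q^S(f_n)\cvlaw Z(\lambda)$ if and only if
$\varphi(I_q^S(f_n)^4)-2\varphi(I_q^S(f_n)^3)\to2\lambda^2-\lambda$.
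\end{theorem}

Bourguin showed that on the free Poisson algebra the criterion holds in every
order. Our purpose is to give a simple proof of his theorem. Tamed sequences and
mirror symmetry are defined in Section~\ref{sec:prelim}.

\begin{theorem}[Bourguin {\cite[Theorem 1.5]{Bo}}]\label{thm:main}
Let $q\geq1$ and $\lambda>0$. Let $\{f_n:n\geq1\}\subset L^2(\R_+^q)$ be a tamed
sequence of mirror-symmetric kernels with $\|f_n\|^2=\lambda$ for all $n$. As
$n\to\infty$, the following are equivalent:
\begin{enumerate}
\item[(i)] $I_q(f_n)\cvlaw Z(\lambda)$;
\item[(ii)] $\varphi(I_q(f_n)^4)-2\varphi(I_q(f_n)^3)\to
\varphi(Z(\lambda)^4)-2\varphi(Z(\lambda)^3)=2\lambda^2-\lambda$.
\end{enumerate}
\end{theorem}

The proofs in \cite{NP,Bo} expand each moment into iterated contractions, sort
these into main terms and remainders, and match the sum of the main terms with
the moments of $Z(\lambda)$. In \cite{Bo}, even and odd $q$ need separate
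arguments, and the remainders are handled through the diagram formula and the
estimates of \cite{BP}. The multidimensional extension by Gao and Fang \cite{GF}
builds on the same techniques. The free Malliavin--Stein approach of
\cite{BC,Ce} is different, but those papers treat semicircular limits on the
Wigner space.

Our proof rests on one identity. Let $f$ be a mirror-symmetric bounded kernel on
$\R_+^q$ with bounded support and $\|f\|^2=\lambda$. Set
\begin{equation}\label{eq:notation}
F=I_q(f),\qquad U_k=I_{kq}(f^{\otimes k}),\qquad
\Delta(f)=\varphi(F^4)-2\varphi(F^3)-2\lambda^2+\lambda,
\end{equation}
so that $U_0=1$ and $U_1=F$. Lemma~\ref{lem:rec} states that, for every
$k\geq1$,
\begin{equation}\label{eq:rec}
FU_k=U_{k+1}+U_k+\lambda U_{k-1}+R_k,\qquad\text{where}\quad
\|R_k\|_2^2=\lambda^{k-1}\Delta(f).
\end{equation}
The reason is that, in the product $FU_k$, the kernel of $F$ can only be
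contracted with the first factor of $f^{\otimes k}$. The case $k=1$ therefore
determines all the others. Condition (ii) says that the errors $R_k$ tend to
zero, and Theorem~\ref{thm:main} follows by induction on the order of the
moment. No contractions or partitions have to be counted or classified, the
parity of $q$ plays no role, and no formula for the moments of $Z(\lambda)$ is
needed.

Several ingredients come from earlier work. The case $k=1$ of \eqref{eq:rec} is
the computation in \cite[Lemma 5.1]{NP} and \cite[Lemma 4.3]{Bo}; it takes one
line and is reproved below. Both papers also identify the limit by testing on a
kernel whose integral is exactly free Poisson, as we do. When $q=1$ and $f$ is
an indicator, \eqref{eq:rec} is the recurrence of the free Charlier polynomials,
whose link with free multiple integrals was found by Anshelevich \cite{An} and
is used in \cite{BP}. Reading a limit law off an asymptotic three-term
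recurrence is familiar from the spectral analysis of growing graphs \cite{HO}.
What is new here, to our knowledge, is the identity \eqref{eq:rec} for a general
kernel and all $k$, and its use in place of the combinatorics.

The identity also yields a quantitative statement, which is not needed for
Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:rate}
Let $q\geq1$, and let $f$ be a mirror-symmetric bounded kernel on $\R_+^q$ with
bounded support and $\|f\|^2=\lambda>0$. Then
\[
\bigl|\varphi(e^{itI_q(f)})-\varphi(e^{itZ(\lambda)})\bigr|
\leq|t|\sqrt{2\Delta(f)/\lambda},\qquad t\in\R.
\]
In particular, for any sequence $\{f_n\}$ of such kernels with the same
$\lambda$, tamed or not, condition {\rm(ii)} implies that the law of $I_q(f_n)$
converges weakly to that of $Z(\lambda)$.
\end{theorem}

\begin{remark}
Without tameness, weak convergence cannot be replaced by convergence of moments;
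see Remark~\ref{rem:example}.
\end{remark}

\subsection{Plan}

Section~\ref{sec:prelim} recalls the definitions and the basic properties of
free Poisson multiple integrals. Theorems~\ref{thm:main} and~\ref{thm:rate} are
proved in Section~\ref{sec:proofs}. They rely on two short lemmas, proved in
Section~\ref{sec:lemmas}: the identity \eqref{eq:rec}, and the boundedness of
moments along a tamed sequence.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tamed sequences}

For $p\geq1$, let $\mathcal K_p$ be the space of bounded measurable functions
$\R_+^p\to\mathbb C$ with bounded support, and let $\mathcal K_0=\mathbb C$. The
$L^2$ norm for Lebesgue measure is written $\|\cdot\|$. The adjoint of
$g\in\mathcal K_p$ is $g^*(t_1,\dots,t_p)=\overline{g(t_p,\dots,t_1)}$, and $g$
is \emph{mirror symmetric} if $g=g^*$ almost everywhere.

Let $f\in\mathcal K_q$, and let $\sigma$ be a partition of the $mq$ variables of
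$f^{\otimes m}$. Giving a common value to the variables in each block turns
$f^{\otimes m}$ into a function $f_\sigma$ of $|\sigma|$ variables. We call
$\sigma$ \emph{admissible} if no block contains two variables of the same factor
$f$. This is the condition $\sigma\wedge\pi^*=\hat0$ of \cite{Bo,BP}.

\begin{definition}[\cite{BP}]
A sequence $\{f_n\}\subset\mathcal K_q$ is \emph{tamed} if
$\sup_n\int_{\R_+^{|\sigma|}}|f_n|_\sigma<\infty$ for every $m\geq2$ and every
admissible partition $\sigma$ of $\{1,\dots,mq\}$.
\end{definition}

\subsection{The free Poisson algebra}

Let $f\in\mathcal K_q$ and $g\in\mathcal K_p$. Put $f\cont{0}g=f\otimes g$. For
$1\leq j\leq q\wedge p$, the arc and star contractions are
\begin{align*}
(f\cont{j}g)(x,y)&=\int_{\R_+^j}f(x,s_j,\dots,s_1)\,g(s_1,\dots,s_j,y)\,ds,\\
(f\star_j^{j-1}g)(x,t,y)&=\int_{\R_+^{j-1}}f(x,t,s_{j-1},\dots,s_1)\,
g(s_1,\dots,s_{j-1},t,y)\,ds,
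\end{align*}
where $x\in\R_+^{q-j}$, $t\in\R_+$ and $y\in\R_+^{p-j}$. They are again bounded
with bounded support. Both act only on the first $j$ variables of $g$. Hence,
for any further kernel $u$,
\begin{equation}\label{eq:local}
f\cont{j}(g\otimes u)=(f\cont{j}g)\otimes u,\qquad
f\star_j^{j-1}(g\otimes u)=(f\star_j^{j-1}g)\otimes u.
\end{equation}

The multiple integrals are constructed in \cite[Section 3]{BP}. They are linear
maps $I_p:\mathcal K_p\to\mathscr A$ with $I_0(c)=c1$ and $I_p(g)^*=I_p(g^*)$.
The variable $I_1(\one_{[0,\lambda]})=\hat N([0,\lambda])$ has the law of
$Z(\lambda)$, by the definition of $\hat N$. We use two properties from that
construction, valid for all $f\in\mathcal K_q$ and $g\in\mathcal K_p$: the
isometry
\begin{equation}\label{eq:iso}
\varphi\bigl(I_p(g)^*I_q(f)\bigr)=
\begin{cases}\int f\bar g&\text{if }p=q,\\ 0&\text{if }p\neq q,\end{cases}
\end{equation}
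and the product formula
\begin{equation}\label{eq:prod}
I_q(f)I_p(g)=\sum_{j=0}^{q\wedge p}I_{q+p-2j}(f\cont{j}g)
+\sum_{j=1}^{q\wedge p}I_{q+p-2j+1}(f\star_j^{j-1}g).
\end{equation}
In particular, $\varphi$ vanishes on integrals of positive order. We write
$\|X\|_2=\varphi(X^*X)^{1/2}$ for the norm of $L^2(\mathscr A,\varphi)$.

\section{Proof of the main results}\label{sec:proofs}

Both proofs compare $I_q(f)$ with the first-order integral of
$h=\one_{[0,\lambda]}$. Set $Z=I_1(h)$ and $V_k=I_k(h^{\otimes k})$, so that $Z$
has the law of $Z(\lambda)$. Since $h\star_1^0h=h^2=h$, the product formula
gives $Z^2=V_2+V_1+\lambda V_0$. In other words, the error $R_1$ in
\eqref{eq:rec} vanishes for $h$. By Lemma~\ref{lem:rec}, $\Delta(h)=0$, that is,
$\varphi(Z^4)-2\varphi(Z^3)=2\lambda^2-\lambda$, and
\begin{equation}\label{eq:exact}
ZV_0=V_1,\qquad ZV_k=V_{k+1}+V_k+\lambda V_{k-1}\quad(k\geq1).
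\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Convergence of all moments implies (ii). Conversely, assume (ii), which says
that $\Delta(f_n)\to0$. Let $F_n$, $U_{n,k}$ and $R_{n,k}$ be the objects in
\eqref{eq:notation} and \eqref{eq:rec} for the kernel $f_n$, and set
\[
d_n(m,k)=\varphi(F_n^mU_{n,k})-\varphi(Z^mV_k),\qquad m,k\geq0.
\]
We show by induction on $m$ that $d_n(m,k)\to0$ for every $k$. Taking $k=0$ then
gives (i).

For $m=0$ we have $d_n(0,k)=0$, because both terms equal $1$ if $k=0$ and $0$
otherwise. Suppose that the claim holds for $m$. Then
$d_n(m+1,0)=d_n(m,1)\to0$. For $k\geq1$, Lemma~\ref{lem:rec} and
\eqref{eq:exact} give
\[
d_n(m+1,k)=d_n(m,k+1)+d_n(m,k)+\lambda\,d_n(m,k-1)+\varphi(F_n^mR_{n,k}).
\]
The first three terms tend to zero by the induction hypothesis. So does the last
one, since by the Cauchy--Schwarz inequality
\[
|\varphi(F_n^mR_{n,k})|^2\leq\varphi(F_n^{2m})\,\lambda^{k-1}\Delta(f_n),
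\]
and $\varphi(F_n^{2m})$ is bounded in $n$ by Lemma~\ref{lem:moments}.\qed

\begin{remark}
The same argument proves Theorem~\ref{thm:NP}. Wigner integrals of arbitrary
$L^2$ kernels satisfy \eqref{eq:iso}, and \eqref{eq:prod} without the star
contractions \cite{BS}. Lemma~\ref{lem:rec} thus holds for them, with $c_p=0$
for odd $p$ in its proof. Their moments are bounded automatically, because
$\|f\cont{j}g\|\leq\|f\|\,\|g\|$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $F$ and $Z$ act on $L^2(\mathscr A,\varphi)$ by left multiplication, as
bounded self-adjoint operators. Let $H$ be the closed span of the $V_k$. It is
invariant under $Z$ by \eqref{eq:exact}. By \eqref{eq:iso}, $\{V_k\}$ and
$\{U_k\}$ are orthogonal families with $\|V_k\|_2^2=\|U_k\|_2^2=\lambda^k$.
Hence $WV_k=U_k$ defines an isometry $W:H\to L^2(\mathscr A,\varphi)$ with
$W1=1$.

The bounded operator $E=FW-WZ$ on $H$ satisfies $EV_0=0$ and $EV_k=R_k$ for
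$k\geq1$. By Lemma~\ref{lem:rec}, we have
$\|R_k\|_2^2=\lambda^{-1}\Delta(f)\|V_k\|_2^2$, and $R_k\perp R_l$ when
$|k-l|\geq2$. So $E$ has norm at most $\sqrt{\Delta(f)/\lambda}$ on the span of
the $V_k$ with $k$ even, and likewise on the span of those with $k$ odd. These
two spans are orthogonal, so $\|E\|\leq\sqrt{2\Delta(f)/\lambda}$.

Differentiating $s\mapsto e^{isF}We^{i(t-s)Z}$ gives
\[
e^{itF}W-We^{itZ}=i\int_0^te^{isF}Ee^{i(t-s)Z}\,ds,
\]
and the right-hand side has norm at most $|t|\,\|E\|$. Apply both sides to the
vector $1$ and take the inner product with $1=W1$. The left-hand side becomes
$\varphi(e^{itF})-\varphi(e^{itZ})$, which proves the bound. The last assertion
follows from L\'evy's continuity theorem.\qed

\section{Auxiliary lemmas}\label{sec:lemmas}

\begin{lemma}\label{lem:rec}
Let $q\geq1$, and let $f\in\mathcal K_q$ be mirror symmetric with
$\|f\|^2=\lambda>0$. With the notation \eqref{eq:notation}, put
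$R_k=FU_k-U_{k+1}-U_k-\lambda U_{k-1}$ for $k\geq1$. Then $R_k$ is a sum of
multiple integrals of orders strictly between $(k-1)q$ and $(k+1)q$, and
\[
\|R_k\|_2^2=\lambda^{k-1}\Delta(f).
\]
\end{lemma}

\begin{proof}
For $0\leq p\leq2q$, let $c_p$ be the contraction of $f$ with itself that has
$p$ variables: $c_{2q-2j}=f\cont{j}f$ and $c_{2q-2j+1}=f\star_j^{j-1}f$. Then
$c_{2q}=f\otimes f$, and $c_0=\lambda$ by mirror symmetry. Write
$f^{\otimes k}=f\otimes u$ with $u=f^{\otimes(k-1)}$. By \eqref{eq:prod} and
\eqref{eq:local},
\[
FU_k=\sum_{p=0}^{2q}I_{p+(k-1)q}(c_p\otimes u).
\]
The terms $p=2q$ and $p=0$ are $U_{k+1}$ and $\lambda U_{k-1}$. Setting
$r_q=c_q-f$ and $r_p=c_p$ for $p\neq q$, we obtain
\[
R_k=\sum_{p=1}^{2q-1}I_{p+(k-1)q}(r_p\otimes u).
\]
This proves the claim about orders. The $r_p$ do not depend on $k$, and
$\|u\|^2=\lambda^{k-1}$, so \eqref{eq:iso} gives
\[
\|R_k\|_2^2=\lambda^{k-1}\sum_{p=1}^{2q-1}\|r_p\|^2=\lambda^{k-1}\|R_1\|_2^2.
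\]
Finally, the three terms on the right of $F^2-F=U_2+R_1+\lambda1$ are
orthogonal. Taking squared norms, with $F=F^*$, yields
$\varphi(F^4)-2\varphi(F^3)+\lambda=\lambda^2+\|R_1\|_2^2+\lambda^2$. Thus
$\|R_1\|_2^2=\Delta(f)$.
\end{proof}

The next lemma is the only place where tameness is used. It is also a
consequence of the diagram formula of \cite{BP}, which we do not need.

\begin{lemma}\label{lem:moments}
If $\{f_n\}\subset\mathcal K_q$ is tamed, then
$\sup_n|\varphi(I_q(f_n)^m)|<\infty$ for every $m\geq2$.
\end{lemma}

\begin{proof}
Expand $I_q(f)^m$ by applying \eqref{eq:prod} repeatedly. At each step, a
contraction identifies distinct variables of the new factor $f$ with distinct
variables of a kernel already formed, and integrates some of them out. Two
variables of the same factor are therefore never identified. Only the integrals
of order zero contribute to $\varphi(I_q(f)^m)$. This moment is thus a sum of
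terms $\int f_\sigma$, with $\sigma$ running through a finite list of admissible
partitions that depends only on $q$ and $m$. Along a tamed sequence, each term
is bounded.
\end{proof}

\begin{remark}\label{rem:example}
Tameness cannot simply be deleted from Theorem~\ref{thm:main}. Take $q=1$ and,
for $n^3>1/\lambda$,
\[
f_n=\one_{[0,\lambda-n^{-3}]}+n\,\one_{[\lambda,\lambda+n^{-5}]}.
\]
Then $\|f_n\|^2=\lambda$ and $\Delta(f_n)=\|f_n^2-f_n\|^2\leq1/n$, so (ii) holds
and Theorem~\ref{thm:rate} gives weak convergence. However, in the expansion of
$\varphi(I_1(f_n)^6)$ described above, all terms are non-negative and one of
them is $\int f_n^6\geq n$. The sixth moments diverge.
\end{remark}

\end{document}
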